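# Spectral Gaps and Inter-event Times of Infinite-dimensional Event-triggered Control Systems with Lipschitz Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We answer the following question: "An event-triggering mechanism that monitors the relative error of an infinite-dimensional state can fire arbitrarily early for suitable initial states. Once the initial state is fixed, do the inter-event times stay away from zero, and does this property survive Lipschitz perturbations?" The state space is a Hilbert space and the feedback operator is compact. Except in one extension, the control operator is bounded. The answer involves a number $r(A)$ defined by the resolvent of the generator $A$. For self-adjoint $A$, it is half the upper limit of the spectral gaps. If the semigroup is norm continuous for positive times and the Lipschitz constant $L$ is below $r(A)$, then every trajectory has a positive minimum inter-event time. This fails for every $L>r(A)$ if the semigroup is analytic and, up to a compact perturbation, $A$ is normal or consists of two identical blocks. For compact perturbations of self-adjoint generators, we bound the number of events by a quadratic function of time, with a constant that is optimal when $r(A)=0$. Finally, we give an analytic semigroup with empty spectrum for which arbitrarily small Lipschitz perturbations cause Zeno behavior.

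## 1. Introduction

This paper concerns how often an event-triggered controller for an infinite-dimensional system transmits. For finite-dimensional linear systems, a mechanism that bounds the relative error of the state has a positive minimum inter-event time, independent of the initial state [14]. This is false in infinite dimensions [15, Examples 3.1 and 3.2], and the mechanism is therefore usually modified. One can monitor the error of the input [9, 15], enforce a waiting time or a periodic clock [16], or add a positive variable to the threshold [3]. See also [5] for skew-adjoint generators and [10] for globally Lipschitz systems.

We keep the unmodified mechanism. On complex Hilbert spaces $X$ and $U$, consider

$$
\dot x(t)=Ax(t)+Bu(t)+\phi(x(t)),\quad x(0)=x^0\ne0;\qquad u(t)=Fx(t_k),\quad t_k\le t<t_{k+1}. \tag{1}
$$

Here $A$ generates a strongly continuous semigroup $T(t)$ and $F$ is compact. The perturbation $\phi$ belongs to the set $\mathrm{Lip}_L$ of maps on $X$ that vanish at $0$ and have Lipschitz constant at most $L$. The transmission times are $t_0:=0$ and

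$$
t_{k+1}:=\min\big\{t_k+\tau_{\max},\ \inf\{t>t_k:\|x(t_k)-x(t)\|\ge\varepsilon\|x(t_k)\|\}\big\}, \tag{2}
$$

where $\varepsilon\in(0,1)$ and $\tau_{\max}\in(0,\infty)$ are arbitrary. We write $\tau_k:=t_{k+1}-t_k$ and $\ell:=-\log(1-\varepsilon)$.

Apart from the non-strict inequality, (2) is the mechanism of Wakaiki and Sano [16, Section 2.3] with the waiting time $\tau_{\min}$ set to zero. For bounded $B$ and small $\tau_{\min}>0$ and $\varepsilon$, they prove that exponential stability is robust against small Lipschitz perturbations. For their heat equation example, they also observe that without a waiting time, $t_1$ tends to zero along a sequence of initial states. This observation does not decide whether $\inf_k\tau_k>0$ along a fixed trajectory. Nor do the recent dwell-time results of Baloul et al. [3], who point out that these results do not cover full-state monitoring with an unbounded generator, even along one trajectory.

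We show that the relevant quantity is

$$
r(A):=\limsup_{a\to\infty}\ \inf_{\omega\in\mathbb R}\big\|(-a+i\omega-A)^{-1}\big\|^{-1}\in[0,\infty], \tag{3}
$$

where the reciprocal norm is taken to be $0$ on the spectrum. If $-A$ is self-adjoint with eigenvalues $\lambda_n\uparrow\infty$ and no other spectrum, then $r(A)=\frac12\limsup_n(\lambda_{n+1}-\lambda_n)$. For bounded $B$, our results are as follows.

First, if $T(t)$ is norm continuous for $t>0$ and $L<r(A)$, then $\inf_k\tau_k>0$. The lower bound depends on $x^0$ and $\phi$ only through $t_1$ (Theorem 2.4). Under an additional resolvent bound, this extends to a class of unbounded $B$ that includes Dirichlet boundary control of the one-dimensional heat equation.

Second, suppose that $A$ is a compact perturbation of an analytic generator that is normal or has the form $\operatorname{diag}(A_1,A_1)$. Then for every $L>r(A)$, some $\phi\in\mathrm{Lip}_L$ and some $x^0$ give $\tau_k\to0$ (Theorem 3.3). For these plants, $r(A)$ is the critical Lipschitz constant, and no choice of $B$, $F$, $\varepsilon$, or $\tau_{\max}$ changes it. For the Neumann heat equation on $(0,1)^d$, it is infinite for $d\le2$, equals $3\pi^2/2$ for $d=3$, and equals $\pi^2/2$ for $d\ge4$.

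Third, if $A$ is a compact perturbation of a self-adjoint generator, then events never accumulate and

$$
\liminf_{k\to\infty}t_k\tau_k\ge 2\ell/L^2 .
$$

The constant is optimal when $r(A)=0$ (Theorem 4.4). Analyticity alone does not exclude accumulation of events, however small $L$ is (Theorem 5.1).

Several ideas come from the theory of differential inequalities and inertial manifolds. Resolvent bounds on a sequence of vertical lines were used to exclude super-exponential decay by Lax [11] and Agmon and Nirenberg [1]. Lower bounds of the form $e^{-Ct^2}$ and the Dirichlet quotient method go back to [2, 4, 7]. The invariant cone associated with a gap longer than $2L$ is standard for inertial manifolds, where this gap condition is sharp [12, 13]. Closest to our second result is the work of Eden, Kalantarov, and Zelik [8]. For self-adjoint operators without such gaps, they obtain super-exponential convergence to a periodic orbit by rotating one mode slowly into the next, and we borrow this rotation.

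Three further steps are needed for event-triggered systems. The held input is not small, so we must show that it does not consume part of the margin $r(A)$. A periodic orbit is unavailable as a clock in a stable loop, so we use the norm of the state instead. Finally, the discontinuous input can excite slow modes, which would end the transfer to high frequencies. We cancel its effect exactly at all event times by a time-invariant perturbation with arbitrarily small Lipschitz constant.

Sections 2, 3, and 4 contain the three results in this order, and Section 5 gives examples.

### Notation

We write $\mathcal B(X,Y)$ and $\mathcal K(X,Y)$ for the bounded and the compact operators, $\operatorname{spec}(A)$ for the spectrum, and $R(\lambda):=(\lambda-A)^{-1}$. The extrapolation space $X_{-1}$ is the completion of $X$ for the norm $\|\xi\|_{-1}:=\|R(\lambda_0)\xi\|$, with $\lambda_0\notin\operatorname{spec}(A)$ fixed. Changing $\lambda_0$ or adding a bounded operator to $A$ gives an equivalent norm, and $A$ extends to an element of $\mathcal B(X,X_{-1})$.

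The letters $C,c$ denote positive constants that may change between lines. They may depend on $A,B,F,L,\varepsilon,\tau_{\max}$, but not on $k$ or $t$. Unless stated otherwise, they do not depend on $\phi$ or $x^0$. We write $f\asymp g$ if $cg\le f\le Cg$.

## 2. Positive minimum inter-event time under a resolvent condition

We first collect estimates on the closed loop and then bound all inter-event times in terms of the first one. No stability assumption is needed.

### 2.1. Closed-loop dynamics and preliminary estimates

Let $B\in\mathcal B(U,X_{-1})$ and $F\in\mathcal K(X,U)$. With the input frozen at $Fx(t_k)$, the equation (1) has a unique mild solution. This solution is continuous in $X$, is continuously differentiable in $X_{-1}$, and satisfies the differential equation there [16, Theorem 4.2]. Hence (2) defines a strictly increasing sequence, and $x$ is defined on $[0,t_\infty)$, where $t_\infty:=\lim_k t_k$. We have

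$$
(1-\varepsilon)\|x(t_k)\|\le\|x(t)\|\le2\|x(t_k)\|,\qquad t_k\le t\le t_{k+1}, \tag{4}
$$

so $x$ does not vanish on $[0,t_\infty)$. Moreover,

$$
\|x(t_{k+1})-x(t_k)\|=\varepsilon\|x(t_k)\|\qquad\text{if }\tau_k<\tau_{\max}. \tag{5}
$$

**Assumption 2.1.** The semigroup $T(t)$ is norm continuous for $t>0$, and $F\in\mathcal K(X,U)$. The operator $B\in\mathcal B(U,X_{-1})$ satisfies $T(t)B\in\mathcal B(U,X)$ for $t>0$ and $\int_0^1\|T(t)B\|\,dt<\infty$.

The condition on $B$ holds for every $B\in\mathcal B(U,X)$. The first lemma is valid for any generator $A$.

**Lemma 2.2.**

a) *If $K$ is a compact operator from $X$ to a Hilbert space, then for every $\eta>0$ there is $C_\eta$ such that $\|K\xi\|\le\eta\|\xi\|+C_\eta\|\xi\|_{-1}$ for all $\xi\in X$.*

b) *If $K\in\mathcal K(X,X)$, then $r(A+K)=r(A)$.*

c) *If $A$ is normal, then $r(A)=\limsup_{a\to\infty}\operatorname{dist}(-a,\operatorname{Re}\operatorname{spec}(A))$.*

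*Proof.* a) Otherwise there are unit vectors with $\|K\xi_n\|>\eta+n\|\xi_n\|_{-1}$. Then $\xi_n\to0$ in $X_{-1}$, and hence weakly in $X$. Thus $K\xi_n\to0$, a contradiction.

b) Let $0<\rho<r(A)$, and choose $a_n\to\infty$ with $\|R(\lambda)\|\le1/\rho$ on $\operatorname{Re}\lambda=-a_n$. The identity $\lambda R(\lambda)=I+AR(\lambda)$ gives $\|R(\lambda)\xi\|_{-1}\le C\|\xi\|/a_n$ there. By a), the supremum of $\|KR(\lambda)\|$ over the $n$th line tends to zero. Since $(\lambda-A-K)^{-1}=R(\lambda)(I-KR(\lambda))^{-1}$, we get $r(A+K)\ge\rho$. Therefore $r(A+K)\ge r(A)$, and the reverse inequality follows by symmetry.

c) This follows from $\|R(\lambda)\|^{-1}=\operatorname{dist}(\lambda,\operatorname{spec}(A))$. ∎

Part c) of the next lemma says that the held input is negligible when the present state is concentrated at high frequencies. It holds for every threshold $\varepsilon\in(0,1)$.

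**Lemma 2.3.** *Under Assumption 2.1, the following hold on $[0,t_\infty)$, uniformly in $\phi\in\mathrm{Lip}_L$ and $x^0\neq0$.*

a) *There is $M\geq1$ such that $\|x(t)\|\le M\|x(s)\|$ whenever $s\le t\le s+1$.*

b) *For every $\delta\in(0,1/2]$, there is a function $m_\delta$ with $\lim_{\tau\downarrow0}m_\delta(\tau)=0$ such that*
$$
\|x(t+\tau)-x(t)\|\le m_\delta(\tau)\|x(t-\delta)\|,\qquad t\ge\delta,\quad 0<\tau\le\delta.
$$

c) *For every $\eta>0$, there is $C_\eta$ such that $\|u(t)\|\le\eta\|x(t)\|+C_\eta\|x(t)\|_{-1}$.*

*Proof.* Set $E(s):=[\,T(s)B\ \ \ T(s)\,]\in\mathcal B(U\times X,X)$ and $w(t):=(u(t),\phi(x(t)))$. The function $E$ is norm continuous on $(0,\infty)$ and integrable near $0$. By (4), $\|w(t)\|\le C_0\|x(t)\|$ for some constant $C_0$. For $0\le\sigma\le t$,

$$
x(t)=T(\sigma)x(t-\sigma)+\int_0^\sigma E(s)w(t-s)\,ds. \tag{6}
$$

a) Choose $\sigma\in(0,1]$ with $C_0\int_0^\sigma\|E(s)\|ds\le1/2$. For $s\le t\le s+\sigma$, (6) gives $\max_{[s,t]}\|x\|\le2\sup_{[0,1]}\|T\|\,\|x(s)\|$. Iterate this estimate.

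b) By (6),

$$
\begin{aligned}
x(t+\tau)-x(t)={}&\big(T(\delta+\tau)-T(\delta)\big)x(t-\delta)+\int_0^\tau E(s)w(t+\tau-s)\,ds\\
&+\int_0^\delta\big(E(s+\tau)-E(s)\big)w(t-s)\,ds.
\end{aligned}
$$

By a), all values of $w$ here are bounded by $C_0M\|x(t-\delta)\|$. The claim follows from the norm continuity of $T$ and the continuity of translations in $L^1$.

c) Let $t_k\le t<t_{k+1}$, and let $C'$ be the constant of Lemma 2.2 a) for $F$ and $\eta$. By (1) and (4), $\|x(t)-x(t_k)\|_{-1}\le C(t-t_k)\|x(t_k)\|$. Fix $\sigma\in(0,1]$ with $CC'\sigma\le\eta$. If $t-t_k\le\sigma$, then

$$
\|u(t)\|\le2\eta\|x(t_k)\|+C'\|x(t)\|_{-1}\le\frac{2\eta}{1-\varepsilon}\|x(t)\|+C'\|x(t)\|_{-1}.
$$

Suppose next that $t-t_k>\sigma$. For large real $\lambda$, the operators $Q_\lambda:=I-\lambda R(\lambda)$ are uniformly bounded. For each $s>0$,

$$
Q_\lambda T(s)=\int_0^\infty\lambda e^{-\lambda\tau}\big(T(s)-T(s+\tau)\big)d\tau\to0
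$$

in norm as $\lambda\to\infty$. The same is then true of $Q_\lambda E(s)=Q_\lambda T(s/2)E(s/2)$. By (4) and (6),

$$
\|Q_\lambda x(t)\|\le C\Big(\|Q_\lambda T(\sigma)\|+\int_0^\sigma\|Q_\lambda E(s)\|ds\Big)\|x(t)\|.
$$

By dominated convergence, we can fix $\lambda$ so that the right side is at most $\|x(t)\|/2$. Then $\|x(t)\|\le2\lambda\|R(\lambda)x(t)\|$, and hence $\|u(t)\|\le C_\eta\|x(t)\|_{-1}$. Since $\eta$ was arbitrary, the two cases prove c). ∎

### 2.2. Lower bound in terms of the first inter-event time

**Theorem 2.4.** *Let Assumption 2.1 hold. Suppose that there are $\rho>L$, $\beta\ge0$, and $a_n\to\infty$ such that the lines $\operatorname{Re}\lambda=-a_n$ lie in the resolvent set of $A$ and*

$$
\|R(\lambda)\|\le1/\rho,\qquad\|R(\lambda)B\|_{\mathcal B(U,X)}\le\beta\qquad\text{on these lines.} \tag{7}
$$

*Then for every $\delta\in(0,1/2]$, there is $\theta>0$ such that, for all $\phi\in\mathrm{Lip}_L$ and $x^0\ne0$,*

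$$
t_1\ge3\delta\quad\Longrightarrow\quad\inf_k\tau_k\ge\theta.
$$

*In particular, every trajectory has a positive minimum inter-event time. For bounded $B$, the hypothesis (7) is equivalent to $L<r(A)$.*

*Proof.* The last statement is immediate from (3). For the first, we derive a weighted $L^2$ estimate, deduce that the state cannot shrink too much in time $\delta$, and then apply Lemma 2.3 b).

1\. Let $t_1\ge3\delta$, $t\in[t_1,t_\infty)$, and $a=a_n\geq1$. For a function $g$ on $[0,t]$, set

$$
\hat g(\lambda):=\int_0^te^{-\lambda s}g(s)\,ds,\qquad|g|^2:=\int_0^te^{2as}\|g(s)\|^2ds=\frac1{2\pi}\int_{\mathbb R}\|\hat g(-a+i\omega)\|^2d\omega.
$$

Define $|g|_{-1}$ in the same way with the norm of $X_{-1}$. Let $\chi(s):=\min\{s/\delta,1\}$, $y:=\chi x$, and $f:=\chi\phi(x)+\dot\chi x$. Integration by parts in $X_{-1}$ gives

$$
(\lambda-A)\hat y(\lambda)=B\widehat{\chi u}(\lambda)+\hat f(\lambda)-e^{-\lambda t}x(t). \tag{8}
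$$

If $b$ exceeds the growth bound of $T(t)$, then

$$
R(-a+i\omega)=\big(I+(a+b)R(-a+i\omega)\big)R(b+i\omega).
$$

By Plancherel's theorem, there is thus a constant $c_a$ with $\frac1{2\pi}\int\|R(-a+i\omega)\xi\|^2d\omega\le c_a^2\|\xi\|^2$ for all $\xi\in X$. Applying $R(\lambda)$ to (8), we obtain

$$
|y|\le\beta|\chi u|+\frac L\rho|y|+\frac1\rho|\dot\chi x|+c_ae^{at}\|x(t)\|. \tag{9}
$$

We also move $A\hat y$ to the right side of (8), divide by $\lambda$, and take norms in $X_{-1}$. Since $|\lambda|\ge a$, $|\chi u|\le C|y|$, and $1/\lambda$ is square integrable on the line,

$$
|y|_{-1}\le\frac Ca\big(|y|+|\dot\chi x|\big)+Ce^{at}\|x(t)\|. \tag{10}
$$

By Lemma 2.3 c), $|\chi u|\le\eta|y|+C_\eta|y|_{-1}$. After we substitute this and (10) into (9), the coefficient of $|y|$ on the right is $L/\rho+\beta\eta+\beta C_\eta C/a$. Fix $\eta$ with $L/\rho+\beta\eta<1$. For all large $n$, we get

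$$
|y|\le C_1|\dot\chi x|+c_a'e^{at}\|x(t)\|, \tag{11}
$$

where $C_1$ does not depend on $n$.

2\. By (4) on the intervals $[0,\delta]$ and $[2\delta,3\delta]$,

$$
|\dot\chi x|\le2\delta^{-1/2}e^{a\delta}\|x^0\|,\qquad|y|\ge(1-\varepsilon)\delta^{1/2}e^{2a\delta}\|x^0\|.
$$

We can therefore fix $n$, depending on $\delta$ but not on $t$, $\phi$, or $x^0$, such that $C_1|\dot\chi x|\le|y|/2$. Then (11) gives $|y|\le2c_a'e^{at}\|x(t)\|$. On the other hand, Lemma 2.3 a) on $[t-2\delta,t-\delta]$ yields

$$
|y|\ge M^{-1}\delta^{1/2}e^{a(t-2\delta)}\|x(t-\delta)\|.
$$

Consequently, with $D:=2Mc_a'\delta^{-1/2}e^{2a\delta}$,

$$
\|x(t-\delta)\|\le D\|x(t)\|,\qquad t_1\le t<t_\infty. \tag{12}
$$

3\. Let $k\ge1$ and $\tau_k<\min\{\delta,\tau_{\max}\}$. By (5), Lemma 2.3 b), and (12), we have $\varepsilon\le Dm_\delta(\tau_k)$. Since $m_\delta(\tau)\to0$ as $\tau\downarrow0$, this bounds $\tau_k$ from below, independently of $k$, $\phi$, and $x^0$. ∎

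**Remark 2.5 (Other mechanisms).** The proof uses only that $\|x(t)\|\asymp\|x(t_k)\|$ between events and that the relative error is bounded below at each event with $\tau_k<\tau_{\max}$. It therefore also covers a strict inequality in (2), and the threshold $\varepsilon\|x(t)\|$ of [14] with $0<\varepsilon<1$. On the trajectories in Theorem 2.4, a waiting time $\tau_{\min}<\theta$ never delays an event.

## 3. Vanishing inter-event times when the resolvent condition fails

In this section, $B\in\mathcal B(U,X)$ and $F\in\mathcal K(X,U)$ are arbitrary. We first show that a rapidly decaying trajectory of an uncontrolled system can be reproduced in the event-triggered loop. We then construct such trajectories for $L>r(A)$.

### 3.1. Embedding a trajectory into the event-triggered loop

A strictly decreasing norm can serve as a clock. Below, $s_*\in\mathbb R\cup\{\infty\}$.

**Lemma 3.1.** *Let $p:[s,s_*)\to(0,\infty)$ and $g:[s,s_*)\to X$ be continuous and piecewise $C^1$, and let both tend to zero as $t\to s_*$. If $\dot p<0$ and $\|\dot g\|\le\Lambda|\dot p|$, then there is a $\Lambda$-Lipschitz map $G:[0,\infty)\to X$ with $G(0)=0$ and $G(p(t))=g(t)$. In particular, $\xi\mapsto G(\|\xi\|)$ belongs to $\mathrm{Lip}_\Lambda$.*

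*Proof.* Set $G:=g\circ p^{-1}$ on $(0,p(s)]$, $G(0):=0$, and $G:=g(s)$ on $[p(s),\infty)$. ∎

**Lemma 3.2.** *Let $A=A_0+K$ with $K$ compact, and let $\phi_0\in\mathrm{Lip}_{L_0}$ with $L_0<L$. Let $y$ be a nowhere vanishing classical solution of $\dot y=A_0y+\phi_0(y)$ on $[s',s_*)$. Suppose that*

$$
\frac d{dt}\|y(t)\|\le-\frac{\|y(t)\|}{h(t)},\qquad\|\dot y(t)\|\le C\frac{\|y(t)\|}{h(t)} \tag{13}
$$

*for a positive Lipschitz function $h$ with $h(t)\to0$ as $t\to s_*$. Then there are $s_0\in[s',s_*)$ and $\phi\in\mathrm{Lip}_L$ such that the event times of (1) and (2) with $x^0=y(s_0)$ are $t_k=s_k-s_0$, where*

$$
s_{k+1}:=\min\{t>s_k:\|y(s_k)-y(t)\|=\varepsilon\|y(s_k)\|\}.
$$

*Moreover, $s_k\to s_*$ and $\tau_k\asymp h(s_k)$.*

*Proof.* We add to $y$ a correction that vanishes at every $s_k$ and absorbs the jumps of the input. Constants may depend on $y$ and $h$, but not on $s_0$. We take $s_0$ close to $s_*$, so that in particular $h\le1$ on $[s_0,s_*)$.

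1\. The assumptions on $h$ imply $\int^{s_*}dt/h=\infty$, so $\|y\|$ decreases to zero. Hence the $s_k$ are well defined. They tend to $s_*$ because $y$ is continuous and nowhere zero.

Set $\sigma_k:=s_{k+1}-s_k$ and $I_k(t):=\int_{s_k}^tds/h(s)$. By (13),

$$
\|y(t)-y(s_k)\|\le CI_k(t)\|y(s_k)\|,\qquad\|y(t)\|\le e^{-I_k(t)}\|y(s_k)\|.
$$

Thus $\varepsilon/C\le I_k(s_{k+1})\le\ell$. Since $h$ is Lipschitz, $|\log(h(t)/h(s_k))|\le CI_k(t)$. It follows that $h(t)\asymp\sigma_k$ on $[s_k,s_{k+1}]$, and we may assume that $\sigma_k<\tau_{\max}$ for all $k$. It also follows that there is $\kappa\in(0,1)$, independent of $k$ and $s_0$, with

$$
\|y(t)-y(s_k)\|\le\frac\varepsilon2\|y(s_k)\|,\qquad s_k\le t\le s_k+\kappa\sigma_k. \tag{14}
$$

2\. The equation for $y$ gives $\|\dot y\|_{-1}\le C\|y\|$. Together with (13), this yields

$$
\|y(t)\|_{-1}\le C\int_t^{s_*}\|y(s)\|ds\le C\sup_{s\ge t}h(s)\,\|y(t)\|.
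$$

By Lemma 2.2 a) and (13), there is $\eta=\eta(s_0)$, tending to zero as $s_0\to s_*$, such that

$$
\|Fy\|+\|Ky\|+h\|K\dot y\|\le\eta\|y\|\qquad\text{on }[s_0,s_*). \tag{15}
$$

3\. Let $u_k:=Fy(s_k)$, $e_0:=0$, and $e_k:=u_k-u_{k-1}$ for $k\ge1$. Choose $\chi\in C^\infty[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[\kappa,1]$, and set $\chi_k(t):=\chi((t-s_k)/\sigma_k)$. With $S_\tau:=\int_0^\tau T(s)B\,ds$, define on $[s_k,s_{k+1})$

$$
\begin{aligned}
z(t)&:=\chi_k(t)S_{t-s_k}e_k,\\
d(t)&:=\dot\chi_k(t)S_{t-s_k}e_k+\chi_k(t)Be_k-Bu_k-Ky(t).
\end{aligned}
$$

Since $\frac d{d\tau}S_\tau e=T(\tau)Be=AS_\tau e+Be$, we have $\dot z=Az+Bu_k+Ky+d$. Hence $x:=y+z$ satisfies

$$
\dot x=Ax+Bu_k+\phi_0(y)+d\quad\text{on }(s_k,s_{k+1}),\qquad x(s_k)=y(s_k). \tag{16}
$$

The function $z$ is continuous. So is $d$, because both one-sided limits at $s_k$, $k\geq1$, equal $-Bu_{k-1}-Ky(s_k)$.

On $[s_k,s_{k+1}]$, (15) gives $\|u_k\|+\|e_k\|\le C\eta\|y(t)\|$. Using $\|S_{t-s_k}\|\le C\sigma_k$, $\sigma_k\asymp h(t)$, and (15) again, we obtain

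$$
\|z\|\le C\eta h\|y\|,\qquad\|\dot z\|+\|d\|\le C\eta\|y\|,\qquad\|\dot d\|\le C\eta\|y\|/h. \tag{17}
$$

4\. For small $\eta$, the function $x$ does not vanish. The unit vectors $x/\|x\|$ and $y/\|y\|$ differ by at most $2\|z\|/\|y\|$, so

$$
\frac d{dt}\|x\|\le\frac d{dt}\|y\|+\frac{2\|\dot y\|\|z\|}{\|y\|}+\|\dot z\|\le-\frac{\|y\|}{2h}.
$$

By (17) and Lemma 3.1, $z=\zeta(\|x\|)$ and $d=\psi(\|x\|)$ for $C\eta$-Lipschitz maps $\zeta,\psi$ that vanish at zero. Define

$$
\phi(\xi):=\phi_0\big(\xi-\zeta(\|\xi\|)\big)+\psi(\|\xi\|).
$$

Its Lipschitz constant is at most $L_0(1+C\eta)+C\eta$, which is below $L$ for small $\eta$. Since $\phi(x)=\phi_0(y)+d$, (16) shows that $x$ solves (1) with sampling times $s_k$.

It remains to check that (2) produces these times. For small $\eta$, (14) and (17) give $\|x(t)-x(s_k)\|<\varepsilon\|x(s_k)\|$ on $[s_k,s_k+\kappa\sigma_k]$. On $[s_k+\kappa\sigma_k,s_{k+1}]$, we have $x=y$. Thus the threshold is first reached at $s_{k+1}$. A shift of time by $s_0$ completes the proof. ∎

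### 3.2. Sharpness of the resolvent condition

**Theorem 3.3.** *Let $B\in\mathcal B(U,X)$, $F\in\mathcal K(X,U)$, and $A=A_0+K$, where $K$ is compact and $A_0$ generates an analytic semigroup. Assume that one of the following holds:*

(i) *$A_0$ is normal;*

(ii) *$X=X_0\times X_0$ and $A_0=\operatorname{diag}(A_1,A_1)$.*

*Then the following statements hold for all $\varepsilon\in(0,1)$ and $\tau_{\max}>0$.*

a) *If $L<r(A)$, then $\inf_k\tau_k>0$ for all $\phi\in\mathrm{Lip}_L$ and $x^0\ne0$.*

b) *If $L>r(A)$, then there are $\phi\in\mathrm{Lip}_L$ and a nonzero $x^0\in\operatorname{dom}(A)$ such that $t_k\to\infty$ and $\tau_k\asymp1/(1+t_k)$.*

*Proof.* Statement a) follows from Theorem 2.4, because $A$ generates an analytic semigroup. For b), we choose a chain of approximate eigenvectors and move the state slowly along it. Set $r:=r(A)=r(A_0)$, and fix $\delta>0$ with $r+3\delta<L$.

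1\. We claim that there are real numbers $\alpha_n,\omega_n$ with $\alpha_{n+1}-\alpha_n\ge\delta$ and unit vectors $v_n\in\operatorname{dom}(A_0)$ such that

$$
\|(-a+i\omega_n-A_0)v_n\|\le r+3\delta\qquad\forall a\in J_n:=(\alpha_n-\delta/2,\ \alpha_{n+1}+\delta/2) \tag{18}
$$

and

$$
\operatorname{span}\{v_n,A_0v_n\}\perp\operatorname{span}\{v_{n+1},A_0v_{n+1}\}. \tag{19}
$$

In case (i), Lemma 2.2 c) provides points $-\mu_n+i\omega_n\in\operatorname{spec}(A_0)$ with $\delta<\mu_{n+1}-\mu_n<2r+3\delta$. The open discs of radius $\delta/2$ around them are disjoint. Take $v_n$ in the spectral subspace of the $n$th disc, which gives (19). With $\alpha_n:=(\mu_{n-1}+\mu_n)/2$, we have $|a-\mu_n|\le r+2\delta$ on $J_n$, which gives (18).

In case (ii), $r(A_1)=r$. Set $\alpha_n:=\alpha_0+n\delta$ with $\alpha_0$ large. Each line $\operatorname{Re}\lambda=-\alpha_n$ contains a point $-\alpha_n+i\omega_n$ of the resolvent set of $A_1$ at which the resolvent has norm greater than $1/(r+\delta)$. If the line misses the spectrum, this follows from (3). Otherwise it follows because the line also meets the resolvent set, by analyticity, and the resolvent blows up near the spectrum. Hence $\|(-\alpha_n+i\omega_n-A_1)\xi_n\|<r+\delta$ for some unit vector $\xi_n$. Take $v_n:=(\xi_n,0)$ for even $n$ and $v_n:=(0,\xi_n)$ for odd $n$. Then (18) and (19) hold.

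By analyticity, $\|(\lambda-A_0)v\|\ge c|\lambda|\|v\|$ for all large $\lambda$ in a sector of half-angle greater than $\pi/2$. In both cases, (18) therefore implies $|\omega_n|\le Ca$ for $a\in J_n$ and large $n$.

2\. Choose smooth functions $b_n,c_n:\mathbb R\to[0,1]$ supported in $J_n$ such that $b_n=1$ on the support of $c_n$ and $\sum_nc_n(a)^2=1$ for large $a$. Since $\alpha_{n+1}-\alpha_n\ge\delta$, we can take their first two derivatives to be bounded uniformly in $n$. Each $a$ lies in at most two of the intervals $J_n$, and these are consecutive.

For $\nu\in(0,1]$, let $p_n(t):=e^{-\nu t^2/2+i\omega_nt}$, and define

$$
y(t):=\sum_nc_n(\nu t)p_n(t)v_n,\qquad g(t):=\nu\sum_nc_n'(\nu t)p_n(t)v_n,
$$

$$
D(t)\xi:=\sum_nb_n(\nu t)\langle\xi,v_n\rangle(-\nu t+i\omega_n-A_0)v_n.
$$

We consider $t\ge s'$, where $\nu s'\ge1$ is large. By (18) and (19),

$$
\|y(t)\|=e^{-\nu t^2/2},\qquad\dot y=A_0y+D(t)y+g,\qquad\|D(t)\|\le r+3\delta.
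$$

Moreover, with $C$ independent of $\nu$,

$$
\|\dot y\|\le C\nu t\|y\|,\qquad\|\dot g\|\le C\nu\Big|\frac d{dt}\|y\|\Big|,\qquad\|\dot D\|\le C\nu.
$$

3\. By Lemma 3.1, $g=G(\|y\|)$ for a $C\nu$-Lipschitz map $G$ with $G(0)=0$. Define $\widetilde D$ on $(0,\infty)$ by $\widetilde D(\|y(t)\|):=D(t)$, and extend it by $D(s')$ for larger arguments. Since $|\frac d{dt}\log\|y\||\ge1$, for $0<q_1\le q_2$ we have

$$
q_1\|\widetilde D(q_2)-\widetilde D(q_1)\|\le C\nu q_1\log(q_2/q_1)\le C\nu(q_2-q_1).
$$

It follows that

$$
\phi_0(\xi):=\widetilde D(\|\xi\|)\xi+G(\|\xi\|),\qquad\phi_0(0):=0,
$$

has Lipschitz constant at most $r+3\delta+C\nu$. This is below $L$ for small $\nu$. Since $\dot y=A_0y+\phi_0(y)$, Lemma 3.2 with $h(t)=1/(\nu t)$ proves b). ∎

**Remark 3.4 (Scope of the sharpness result).** In (ii), $A_1$ is an arbitrary analytic generator. Thus (3) is the exact threshold for every pair of identical analytic plants. The second copy serves only to provide the orthogonality (19). We do not know whether it can be omitted for general $A_1$, and we do not treat the case $L=r(A)$. The perturbation in b) depends on the norm of the state, and the initial state is specially chosen. We make no claim about pointwise nonlinearities or generic initial states.

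**Remark 3.5 (Role of norm continuity).** Theorem 2.4 fails without norm continuity. Let $Ae_n=(-1+in)e_n$ for an orthonormal basis $\{e_n\}$, and let $F=0$. Then $r(A)=\infty$. Consider $y(t)=e^{-t}\sum_nc_n(t)e^{int}e_n$, where $\sum_nc_n^2=1$ and the weight passes from $c_n$ to $c_{n+1}$ after resting for a time $2\tau_{\max}$. If the transitions are slow enough, then $g:=\dot y-Ay$ tends to zero and satisfies $\|\dot g\|\le Le^{-t}$ for any given $L>0$. By Lemma 3.1, $y$ solves (1) for some $\phi\in\mathrm{Lip}_L$. During the $n$th rest, there is an inter-event time of at most $\pi/(2n)$.

## 4. Quantitative bounds in the self-adjoint case

In this section, we estimate inter-event times on both sides of the critical constant.

**Assumption 4.1.** $A=-H+K$, where $H$ is self-adjoint and nonnegative and $K$ is compact. Moreover, $B\in\mathcal B(U,X)$ and $F\in\mathcal K(X,U)$.

We write (1) as $\dot x=-Hx+f$ with $f:=Kx+Bu+\phi(x)$. By Lemmas 2.2 a) and 2.3 c), for every $\eta>0$,

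$$
\|f\|\le C_f\|x\|,\qquad\|f\|\le(L+\eta)\|x\|+C_\eta\|(I+H)^{-1}x\|. \tag{20}
$$

Since $f$ is locally bounded, $\dot x$ and $Hx$ belong to $L^2_{\rm loc}((0,t_\infty),X)$. The function $\|H^{1/2}x\|^2$ is locally absolutely continuous on $(0,t_\infty)$, with derivative $2\operatorname{Re}\langle Hx,\dot x\rangle$ [6, Lemma 3.3 and Theorem 3.6].

The following lemma converts a bound on the recent decay rate into a bound on the next inter-event time.

**Lemma 4.2.** *Let Assumption 4.1 hold, and let $b\ge0$ and $0<\sigma\le t_k$. Suppose that $\tau_k<\tau_{\max}$ and $\|x(t_k-s)\|\le2e^{bs}\|x(t_k)\|$ for $0\le s\le\sigma$. Then for every $m>0$,*

$$
1-e^{-(b+m)\tau_k}+2C_f\tau_k\ge\varepsilon-2e^{-m\sigma}-\frac{2C_f}m. \tag{21}
$$

*Proof.* Let $Q$ be the spectral projection of $H$ for $(b+m,\infty)$. Variation of constants on $[t_k-\sigma,t_k]$ gives

$$
\begin{aligned}
\|Qx(t_k)\|&\le e^{-(b+m)\sigma}\|x(t_k-\sigma)\|+C_f\int_0^\sigma e^{-(b+m)s}\|x(t_k-s)\|ds\\
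&\le\big(2e^{-m\sigma}+2C_f/m\big)\|x(t_k)\|.
\end{aligned}
$$

Variation of constants on $[t_k,t_{k+1}]$, together with (4) and (5), gives

$$
\varepsilon\|x(t_k)\|\le\big(1-e^{-(b+m)\tau_k}\big)\|x(t_k)\|+\|Qx(t_k)\|+2C_f\tau_k\|x(t_k)\|.
$$

Combining the two estimates proves (21). ∎

### 4.1. Plants with regularly occurring gaps

If long gaps are not too sparse, then inter-event times can decrease only by a fixed factor along a trajectory.

**Theorem 4.3.** *Let Assumption 4.1 hold. Suppose that there are $\rho>L$ and positive numbers $a_n\uparrow\infty$ with $\sup_na_{n+1}/a_n<\infty$ and $\operatorname{dist}(a_n,\operatorname{spec}(H))\ge\rho$. Then there is $c>0$ such that, for all $\phi\in\mathrm{Lip}_L$ and $x^0\ne0$,*

$$
\tau_k\ge c\,\tau_j\qquad\text{whenever }k\ge j.
$$

*Proof.* By time invariance, we may take $j=0$ and $k\ge1$.

1\. For $a=a_n$, let $P$ be the spectral projection of $H$ for $[0,a)$, and set $V:=\|Px\|^2-\|(I-P)x\|^2$. Let $\eta:=(\rho-L)/3$. By (20) and Young's inequality,

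$$
\begin{aligned}
\tfrac12\dot V+aV&=\langle|H-a|x,x\rangle+\operatorname{Re}\langle f,(2P-I)x\rangle\\
&\ge\langle|H-a|x,x\rangle-(L+2\eta)\|x\|^2-C\|(I+H)^{-1}x\|^2.
\end{aligned}
$$

For large $n$, every $\lambda\in\operatorname{spec}(H)$ satisfies $|\lambda-a|\ge L+2\eta+C(1+\lambda)^{-2}$. Indeed, use $|\lambda-a|\ge a/2$ if $\lambda\le a/2$, and $|\lambda-a|\ge\rho$ otherwise. Thus $e^{2at}V(t)$ is nondecreasing.

2\. By (4) and variation of constants,

$$
\|(I-P)x(t_1/2)\|\le\big(e^{-at_1/2}+2C_f/a\big)\|x^0\|,\qquad\|x(t_1/2)\|\ge(1-\varepsilon)\|x^0\|.
$$

Since $t_1\le\tau_{\max}$, there is a constant $C_2\ge2$ such that, whenever $a=a_n\ge C_2/t_1$, Step 1 applies, $a\ge2C_f$, and $V(t_1/2)\ge0$. Because the ratios $a_{n+1}/a_n$ are bounded, we can choose such an $a$ with $a\le C/t_1$.

For $t\ge t_1/2$, Step 1 now gives $\|x\|\le\sqrt2\|Px\|$, and therefore

$$
\frac d{dt}\|Px\|\ge-(a+\sqrt2C_f)\|Px\|\ge-2a\|Px\|.
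$$

3\. If $\tau_k=\tau_{\max}$, then $\tau_k\ge t_1$. Otherwise Lemma 4.2 applies with $b=2a$ and $\sigma=1/a\le t_1/2$. Take $m=\mu a$, where $2e^{-\mu}+1/\mu\le\varepsilon/2$. Then (21) gives $(\mu+3)a\tau_k\ge\varepsilon/2$, and hence $\tau_k\ge ct_1$. ∎

### 4.2. Sharp growth of the number of events

Let $N(t)$ be the number of events in $(0,t]$.

**Theorem 4.4.** *Under Assumption 4.1, the following statements hold for every $L>0$.*

a) *For all $\phi\in\mathrm{Lip}_L$ and $x^0\ne0$, we have $t_k\to\infty$ and*

$$
\liminf_{k\to\infty}t_k\tau_k\ge\frac{2\ell}{L^2},\qquad\limsup_{t\to\infty}\frac{N(t)}{t^2}\le\frac{L^2}{4\ell}.
$$

b) *If $r(A)=0$, then for every $\Theta>2\ell/L^2$, there are $\phi\in\mathrm{Lip}_L$ and a nonzero $x^0\in\operatorname{dom}(A)$ such that $t_k\tau_k\to\Theta$ and $N(t)/t^2\to1/(2\Theta)$.*

*Proof.* Since $t_{k+1}^2-t_k^2=2t_k\tau_k+\tau_k^2$, the statements on $N(t)$ follow from those on $t_k\tau_k$.

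a) Constants in this part may depend on the trajectory. Let $v:=x/\|x\|$, $q:=\|H^{1/2}v\|^2$, and $e:=\|(H-q)v\|$. Almost everywhere,

$$
\dot q=-2e^2+\frac{2\operatorname{Re}\langle(H-q)v,f\rangle}{\|x\|}.
$$

The identity $(1+q)(I+H)^{-1}v=v-(I+H)^{-1}(H-q)v$ gives $\|(I+H)^{-1}v\|\le(1+e)/(1+q)$. Let $\eta\in(0,1)$. Whenever $q\ge C_\eta/\eta$, (20) yields

$$
\dot q\le-2(1-\eta)e^2+2(L+2\eta)e\le\frac{(L+2\eta)^2}{2(1-\eta)}.
$$

Hence, for every $\nu>L^2/2$, there is $C_\nu$ such that $q(t)+C_f\le\nu t+C_\nu$ on $[t_1,t_\infty)$.

We have $\frac d{dt}\log\|x\|\ge-q-C_f$. Therefore (21) holds for all $k\ge2$ with $\tau_k<\tau_{\max}$, where

$$
b=\nu t_k+C_\nu,\qquad\sigma=\tau_1.
$$

Taking $m$ so large that the right side of (21) is positive, we get $\tau_k\ge c/(1+t_k)$. Thus $t_k\to\infty$.

Suppose that $t_k\tau_k\to\Theta<\infty$ along a subsequence. Then $\tau_k\to0$ along it. Letting first $k\to\infty$ and then $m\to\infty$ in (21), we obtain $1-\exp(-\nu\Theta)\ge\varepsilon$, that is, $\Theta\ge\ell/\nu$. Now let $\nu\downarrow L^2/2$.

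b) We move a wave packet through the spectrum at speed $\nu:=\ell/\Theta<L^2/2$. Fix $L_0\in(\sqrt{2\nu},L)$. The Gaussian $\gamma_0(s):=\exp(-s^2/(2\nu))$ satisfies

$$
\int_{\mathbb R}|s\gamma_0(s)-\nu\gamma_0'(s)|^2ds=2\nu\int_{\mathbb R}\gamma_0(s)^2ds.
$$

Cutting it off and normalizing, we find a real $\gamma\in C_c^\infty(\mathbb R)$ with $\|\gamma\|_{L^2}=1$ and $\|\gamma_1\|_{L^2}<L_0$, where $\gamma_1(s):=s\gamma(s)-\nu\gamma'(s)$.

Let $\delta>0$. By Lemma 2.2 and $r(A)=0$, the interval $(n\delta-\delta/2,n\delta+\delta/2)$ meets $\operatorname{spec}(H)$ for all large $n$. Choose a unit vector $v_n$ in its spectral subspace. For large $t$, define

$$
Y(t):=\sqrt\delta\sum_n\gamma(n\delta-\nu t)v_n,\qquad W(t):=\dot Y(t)+(H-\nu t)Y(t).
$$

Then

$$
W(t)=\sqrt\delta\sum_n\big[\gamma_1(n\delta-\nu t)v_n+\gamma(n\delta-\nu t)(H-n\delta)v_n\big].
$$

Terms with different $n$ are orthogonal, and $\|(H-n\delta)v_n\|\le\delta/2$. By convergence of Riemann sums, $\|Y(t)\|\to1$ and $\|W(t)\|\to\|\gamma_1\|_{L^2}$ as $\delta\to0$, uniformly in the admissible $t$. Fix $\delta$ so that $\|Y\|\ge1/2$ and $\sup_t\|W\|/\|Y\|<L_0$. The derivatives $\dot Y$ and $\dot W$ are bounded.

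Set $y:=e^{-\nu t^2/2}Y$ and $g:=e^{-\nu t^2/2}W$. Then

$$
\dot y=-Hy+g,\qquad\|\dot y+\nu ty\|+\|\dot g+\nu tg\|\le C\|y\|.
$$

For large $t$, it follows that $\|\dot g\|\le L_0|\frac d{dt}\|y\||$ and that (13) holds with $h(t)=2/(\nu t)$. By Lemma 3.1, $g=\phi_0(y)$ for some $\phi_0\in\mathrm{Lip}_{L_0}$, so Lemma 3.2 applies.

For the resulting trajectory, $\tau_k\asymp1/s_k$. Since $\dot Y$ is bounded,

$$
y(s_{k+1})=e^{-\nu s_k\tau_k}y(s_k)+o(\|y(s_k)\|).
$$

The definition of $s_{k+1}$ now gives $1-e^{-\nu s_k\tau_k}\to\varepsilon$. Hence $t_k\tau_k=(s_k-s_0)\tau_k\to\ell/\nu=\Theta$. ∎

## 5. Examples

### 5.1. Heat equations

**Heat equation in cascade with an ODE.** The plant in [16, Section 3] is a Neumann heat equation on $(0,1)$ driven by a finite-dimensional system. It satisfies Assumption 4.1 with $K$ of finite rank and $\operatorname{spec}(H)=\{n^2\pi^2:n\ge0\}$. Theorem 4.3 applies for every $L$, with $a_n=(n+1/2)^2\pi^2$ and $n$ large. Hence

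$$
c\,t_1\le\inf_k\tau_k\le t_1 .
$$

For this plant, the short first interval observed in [16] is the only obstruction to a uniform minimum inter-event time.

**Dirichlet boundary control.** Consider the heat equation in $L^2(0,1)$ with boundary values $0$ and $u(t)$. The coefficients of $B$ in the sine basis have modulus $\sqrt2\,m\pi$, $m\ge1$. Thus $\|T(t)B\|=O(t^{-3/4})$ as $t\downarrow0$, and Assumption 2.1 holds for every $F\in\mathcal B(X,\mathbb C)$. On the line $\operatorname{Re}\lambda=-(n+1/2)^2\pi^2$, we have $\|R(\lambda)\|\le1/(n\pi^2)$ and

$$
\|R(\lambda)B\|^2\le\frac2{\pi^2}\sum_{m\ge1}\frac{m^2}{\big(m^2-(n+1/2)^2\big)^2}\le\frac2{\pi^2}\sum_{j\in\mathbb Z}\frac1{(j+1/2)^2}=2.
$$

Theorem 2.4 therefore applies for every $L$.

**Cubes.** Let $-H$ be the Neumann Laplacian on $(0,1)^d$. The spectrum of $H/\pi^2$ consists of the sums of $d$ squares. For $d\le2$, these have density zero, so the gaps are unbounded. For $d\ge4$, every nonnegative integer occurs.

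For $d=3$, Legendre's theorem says that the missing integers are those of the form $4^j(8m+7)$. They are congruent to $0$, $4$, or $7$ modulo $8$, so no three are consecutive. On the other hand, $128m+111$ and $128m+112$ are missing for every $m$. Consequently,

$$
r(-H)=\begin{cases}\infty,&d\le2,\\3\pi^2/2,&d=3,\\\pi^2/2,&d\ge4.\end{cases}
$$

Inter-event times can tend to zero while the loop is robustly stable. Take $A=-H$, $U=X$, $B=I$, $\varepsilon=1/3$, and $F=-\gamma P$, where $\gamma>0$ and $P$ is the spectral projection of $H$ for $[0,\gamma)$. Then $A+BF\le-\gamma I$ and $\|x(t_k)-x(t)\|\le\|x(t)\|/2$, so

$$
\frac d{dt}\|x\|\le-(\gamma/2-L)\|x\|.
$$

By Theorem 4.4 a), solutions exist for all $t\geq0$. Increasing $\gamma$ thus makes the stability margin arbitrarily large, but for $d\ge3$ the critical constant of Theorem 3.3 stays fixed.

**Semi-infinite rod.** For $H=I-\partial_\xi^2$ on $L^2(0,\infty)$ with a Neumann boundary condition, $\operatorname{spec}(H)=[1,\infty)$ and $r(-H)=0$. By Theorem 4.4, the supremum of $\limsup_tN(t)/t^2$ over $\phi\in\mathrm{Lip}_L$ and $x^0\neq0$ is exactly $L^2/(4\ell)$. This holds for every $L>0$, every bounded $B$, and every compact $F$.

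### 5.2. Zeno behavior for an analytic semigroup

The last example shows that the resolvent in (3) cannot be replaced by the distance to the spectrum. It also shows that Theorem 4.4 a) does not extend to all analytic semigroups.

**Theorem 5.1.** *There is an exponentially stable analytic contraction semigroup on a Hilbert space whose generator has empty spectrum and the following property. For all $L>0$, $B\in\mathcal B(U,X)$, $F\in\mathcal K(X,U)$, $\varepsilon\in(0,1)$, and $\tau_{\max}>0$, there are $\phi\in\mathrm{Lip}_L$ and a nonzero $x^0\in\operatorname{dom}(A)$ such that $t_\infty<\infty$.*

*Proof.* 1\. Let $\Sigma:=\{z\ne0:|\arg z|<\pi/8\}$. Let $X$ be the Hilbert space of holomorphic functions on $\Sigma$ with

$$
\|f\|^2:=\int_\Sigma|f(z)|^2e^{|z|^2}dm(z)<\infty,
$$

where $m$ is area measure, and set $T(t)f:=f(\cdot+t)$. For $z,t\in\Sigma$, we have $|z+t|^2\ge|z|^2+|t|^2$, and hence $\|T(t)\|\le e^{-|t|^2/2}$.

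Point evaluations are continuous and span a dense subspace of the dual of $X$. It follows that $T$ is holomorphic on $\Sigma$ and weakly continuous at $0$, and therefore strongly continuous. Its growth bound is $-\infty$, so its generator $A$ has empty spectrum. If $f,f'\in X$, then $T(t)f-f=\int_0^tT(s)f'ds$, so $f\in\operatorname{dom}(A)$ and $Af=f'$.

2\. For $-1\le t<0$, let $\Psi(t):=t^{-2}$ and

$$
y(t)(z):=\exp\Big(-\Psi(t)-\Psi'(t)z-\tfrac12\Psi''(t)z^2\Big).
$$

Here $\Psi^{(j)}(t)=(j+1)!\,|t|^{-j-2}$. Since $\Psi''\operatorname{Re}z^2\ge|z|^2$ on $\Sigma$,

$$
|y(t)(z)|^2e^{|z|^2}\le e^{-2\Psi}e^{-2\Psi'\operatorname{Re}z}.
$$

Substitute $z=\zeta/\Psi'$ and note that $\Psi''/(\Psi')^2\to0$ as $t\uparrow0$. Dominated convergence gives $\|z^jy\|\asymp e^{-\Psi}(\Psi')^{-j-1}$ for each $j\ge0$. In particular,

$$
\|z^jy(t)\|\le C_j|t|^{3j}\|y(t)\|. \tag{22}
$$

The same domination shows that the functions $t\mapsto z^jy(t)$ are smooth in $X$.

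3\. Direct differentiation gives

$$
\dot y=-\big(\Psi'+\Psi''z+\tfrac12\Psi'''z^2\big)y=Ay+g,\qquad g:=-\tfrac12\Psi'''z^2y.
$$

By (22),

$$
\big\|\dot y+2|t|^{-3}y\big\|\le C|t|^{-1}\|y\|,\qquad\|g\|\le C|t|\|y\|,\qquad\|\dot g\|\le C|t|^{-2}\|y\|.
$$

For $t$ close to $0$, (13) therefore holds with $h(t)=|t|^3$, and $\|\dot g\|\le C|t|\,|\frac d{dt}\|y\||$. By Lemma 3.1, $g=\phi_0(y)$ on some interval $[s',0)$, with $\phi_0\in\mathrm{Lip}_{L/2}$. Lemma 3.2 with $s_*=0$ yields a trajectory with $t_k\to-s_0<\infty$. ∎

## 6. Conclusion

We have studied inter-event times along individual trajectories of the relative state-error mechanism with compact feedback and no waiting time. For bounded control operators and semigroups that are norm continuous for positive times, they stay away from zero when $L<r(A)$. This threshold is exact for compact perturbations of analytic generators that are normal or consist of two identical blocks. For these plants it is independent of the controller, unlike the stability margin. For compact perturbations of self-adjoint generators, the number of events grows at most quadratically, with the optimal constant $L^2/(4\ell)$ when $r(A)=0$. The case $L=r(A)$ and the exact threshold for a general analytic generator remain open.
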